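# Accuracy Limits for Total Variation Denoising with a Bounded Operator in Place of the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobson and Scherzer proposed to stabilize total variation denoising by substituting a bounded linear operator on $L^2$ for the gradient. We determine how accurate this approach can be when the operator is arbitrary and has norm at most $N$. We work on the unit cube, with normalized solutions whose dual field obeys a fixed, sufficiently large Lipschitz bound. The smallest worst-case energy error is then $\exp(-\Theta(N^2))$ in one dimension and $\Theta(N^{-2})$ in every higher dimension. The lower bounds hold for all bounded operators and all values of the smoothing parameter. They are matched by an explicit multiscale operator which satisfies the hypotheses of the Dobson–Scherzer convergence theorem.

## 1 Introduction

Let $\Omega=(0,1)^d$. This paper compares the minimization over $L^2(\Omega)$ of the two functionals

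$$F(v):=\frac12\|v-z\|^2+\alpha J(v),\qquad J(v):=\int_\Omega|\nabla v|, \tag{1.1}$$

$$f(v):=\frac12\|v-z\|^2+\alpha J_{\beta L}(v),\qquad J_{\beta L}(v):=\int_\Omega\sqrt{|Lv|^2+\beta^2}. \tag{1.2}$$

Here $\alpha>0$, $\beta\ge0$, and $L:L^2(\Omega)\to(L^2(\Omega))^d$ is bounded and linear. Norms and inner products without a subscript refer to $L^2$. The minimizers of $F$ and $f$ are denoted by $u$ and $u_L$.

The functional (1.1) is due to Rudin, Osher and Fatemi [12]. Building on work of Groetsch [10], Dobson and Scherzer [9] introduced (1.2) as a stable substitute. Their convergence theorem covers every family $L_\gamma$ for which

$$\int_\Omega|L_\gamma u_*|\to J(u_*),\qquad \|L_\gamma^*\psi+\nabla\cdot\psi\|\to0\quad\text{for }\psi\in C_0^\infty(\Omega;\mathbb R^d), \tag{1.3}$$

where $u_*$ is the noise-free image. This forces $\|L_\gamma\|\to\infty$, whereas their analysis of the fixed point iteration for (1.2) favors a small norm. They leave open how these demands should be balanced. Since their theory puts no restriction on the form of the operator, it suggests the following question: *how accurate can (1.2) be made if $L$ is free, subject only to $\|L\|\le N$?*

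To make this precise, let $\mathcal V_\Lambda$ be the set of fields $p:\bar\Omega\to\mathbb R^d$ with Lipschitz constant at most $\Lambda$, with $|p|\le1$, and with vanishing normal component on $\partial\Omega$. We write $\xi=-\nabla\cdot p$ and call $p$ a *dual field* for $u$ if $J(u)=\langle\xi,u\rangle$. In that case $u$ minimizes (1.1) for the data $z=u+\alpha\xi$. Let

$$\mathcal P_\Lambda:=\{(u,p):\ p\in\mathcal V_\Lambda\text{ is a dual field for }u,\ \|u\|_{L^\infty}\le1,\ J(u)\le1\}.$$

The worst-case *energy error* and its optimal value are

$$e(L,\beta,\alpha):=\sup_{(u,p)\in\mathcal P_\Lambda}\frac{f(u)-f(u_L)}{\alpha},\qquad E(N):=\inf_{\|L\|\le N,\ \beta\ge0}e(L,\beta,\alpha), \tag{1.4}$$

where $z=u+\alpha\xi$. The quotient in (1.4) is the sum of $\|u-u_L\|^2/(2\alpha)$ and a Bregman distance (cf. [4]).

**Main Theorem.** *There is an absolute constant $\Lambda_0$ with the following property. For $\alpha>0$ and $\Lambda\ge\Lambda_0$ there are $c,C>0$, depending on $\alpha,\Lambda,d$, such that for all large $N$*

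$$e^{-CN^2}\le E(N)\le e^{-cN^2}\quad(d=1),\qquad\quad cN^{-2}\le E(N)\le CN^{-2}\quad(d\ge2).$$

Thus no bounded operator is exact, and for images none is better than second order in $1/\|L\|$. Boundedness alone does not explain this. The seminorm $\sup_{p\in\mathcal V_\Lambda}\langle\xi,v\rangle$ is at most $d\Lambda\|v\|$, and as a penalty it makes no error on $\mathcal P_\Lambda$. The obstruction comes from the integral form of the penalty in (1.2).

Earlier error estimates concern particular discretizations, for which $\|L\|$ is of order $1/h$; see Wang and Lucier [17], Chambolle and Pock [7], and Caillaud and Chambolle [5], who also give a lower bound for one scheme. A Lipschitz dual field is the standard hypothesis under which the quasi-optimal bound $O(h)$ for the energy and the squared $L^2$ error is obtained [7, 2]. For bounded data this hypothesis is automatic when $d=1$, because $p'=(u-z)/\alpha$. It can fail when $d=2$ [3]. In terms of the operator norm, the bound $O(h)$ reads $O(1/N)$. Our operators improve on it, but they have infinite rank, so the gain concerns the norm and not the number of unknowns. We know of no earlier lower bound for (1.2) that applies to all operators.

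The question is a nonlinear relative of Stechkin's problem on the best approximation of an unbounded operator by operators of given norm [15, 1]. The lower bounds exploit near equality in the triangle inequality of $L^1$, an idea familiar from metric embeddings (see e.g. [11]). Multiscale $\ell^1$ penalties occur in imaging [13] and as preconditioners for flow problems [14]. Second order rates for nonlocal energies with strongly convex integrands are studied in [6].

Section 2 contains the lower bounds, and Section 3 the matching construction. In Section 4 we draw consequences for the $L^2$ error and for the conditioning of the fixed point iteration.

## 2 Lower Bounds for Arbitrary Bounded Operators

In this section we use the following conventions:

- $L$ is a bounded linear operator from $L^2(\Omega)$ into $(L^2(\Omega))^m$, with $m$ arbitrary. No approximation property is assumed.
- $\alpha>0$, $\beta\ge0$ and $N\ge1$.
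- $\theta(x):=\min\{1,4x,4(1-x)\}$ for $x\in[0,1]$.

The first lemma says that a small energy error makes $\xi$ almost a subgradient of $J_{\beta L}$ at $u$.

**Lemma 2.1** *Let $e(L,\beta,\alpha)\le\eta$ and $\varepsilon:=\sqrt{2\eta/\alpha}$. Then for all $(u,p)\in\mathcal P_\Lambda$ and $w\in L^2(\Omega)$,*

$$J_{\beta L}(u+w)-J_{\beta L}(u)\ge\langle\xi,w\rangle-\varepsilon\|w\|-\eta. \tag{2.1}$$

**Proof:** The function $\xi_L:=(z-u_L)/\alpha$ is a subgradient of $J_{\beta L}$ at $u_L$, and $\xi_L-\xi=(u-u_L)/\alpha$. Expanding the square in $f$ gives

$$\frac{f(u)-f(u_L)}{\alpha}=\frac\alpha2\|\xi_L-\xi\|^2+D,\qquad D:=J_{\beta L}(u)-J_{\beta L}(u_L)-\langle\xi_L,u-u_L\rangle\ge0. \tag{2.2}$$

Hence $\|\xi_L-\xi\|\le\varepsilon$ and $D\le\eta$. The assertion follows from

$$J_{\beta L}(u+w)\ge J_{\beta L}(u_L)+\langle\xi_L,u+w-u_L\rangle=J_{\beta L}(u)-D+\langle\xi_L,w\rangle.\qquad\square$$

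We shall work with the second differences

$$\Delta(v;w):=J_{\beta L}(v+w)+J_{\beta L}(v-w)-2J_{\beta L}(v).$$

Applying (2.1) at $v+w$ and at $v-w$ and adding, we obtain under the hypothesis of the lemma

$$\Delta(v;w)\le2\varepsilon\|w\|+2\eta\qquad\text{if }(v\pm w,p)\in\mathcal P_\Lambda\text{ with the same }p. \tag{2.3}$$

A classical device reduces the penalty to a scalar $L^1$ norm. Let $\mu$ be the product of Lebesgue measure on $\Omega$ and standard Gaussian measure on $\mathbb R^{m+1}$. It is a probability measure. Put

$$Av(x,g):=\sqrt{\pi/2}\;g\cdot(Lv(x),\beta),\qquad Bw(x,g):=\sqrt{\pi/2}\;g\cdot(Lw(x),0).$$

Then $A(v+w)=Av+Bw$ and

$$J_{\beta L}(v)=\int|Av|\,d\mu,\qquad \int|Bw|\,d\mu=\|Lw\|_{L^1},\qquad\int|Bw|^2d\mu=\frac\pi2\|Lw\|^2 .$$

For real numbers $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$, and therefore

$$\Delta(v;w)=2\int(|Bw|-|Av|)_+\,d\mu. \tag{2.4}$$

**Theorem 2.2 (Lower bound for signals)** *Let $d=1$, $\Lambda\ge4$ and $\|L\|\le N$. Then*

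$$e(L,\beta,\alpha)\ge\min\{\alpha,1\}\,2^{-300N^2}.$$

**Proof:** Let $\eta=e(L,\beta,\alpha)$ and $\varepsilon=\sqrt{2\eta/\alpha}$. We show that each dyadic scale on which the penalty is accurate uses up a portion of order $N^{-2}$ of the measure $\mu$.

Divide $I=(1/4,3/4)$ into $2^k$ equal cells, $k\ge0$. Let $u_k$ equal $(j-\frac12)2^{-k}$ on the $j$-th cell, $0$ to the left of $I$, and $1$ to the right of $I$. Let $r_k$ equal $-1$ on the left half of each cell, $+1$ on the right half, and $0$ outside $I$. With $a_k:=2^{-k-2}$ we have

$$u_{k+1}=u_k+a_kr_k,\qquad\|r_k\|^2=\tfrac12 .$$

The two functions $u_{k+1}\pm a_kr_k$ are nondecreasing from $0$ to $1$, with all jumps in $\bar I$. So $\theta$ is a dual field for both, and (2.3) yields

$$\Delta(u_{k+1};a_kr_k)\le2\varepsilon a_k+2\eta. \tag{2.5}$$

The function $u_k$ has a second dual field. Let $\tau_k$ be twice the distance to the nearest cell endpoint on $I$, and zero outside $I$. Then $\theta-\tau_k\in\mathcal V_4$ equals $1$ at every jump of $u_k$. On $I$, the field $\theta$ gives $\xi=0$ and the field $\theta-\tau_k$ gives $\xi=-2r_k$. We use (2.1) with the first field and $w=\sigma r_k$, and with the second field and $w=-\sigma r_k$. The sum of the two inequalities is

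$$\Delta(u_k;\sigma r_k)\ge\sigma-2\varepsilon\sigma-2\eta\qquad(\sigma>0). \tag{2.6}$$

Set

$$U_k:=Au_k,\qquad R_k:=Br_k,\qquad Y_k:=\min\{1,16|U_k|/a_k\}.$$

Then $U_{k+1}=U_k+a_kR_k$ and $\int R_k^2\,d\mu\le N^2$. We claim that the conditions

$$\varepsilon\le2^{-14}N^{-2},\qquad\eta\le2^{-14}N^{-2}a_k \tag{2.7}$$

imply

$$\int Y_{k+1}\,d\mu-\int Y_k\,d\mu\ge2^{-8}N^{-2}. \tag{2.8}$$

Take $\sigma=2^{-9}N^{-2}a_k$. By (2.7) the right hand side of (2.6) is at least $\sigma/2$, so (2.4) gives

$$\int_{\{|U_k|<\sigma|R_k|\}}|R_k|\,d\mu\ge\frac14 .$$

Each of the sets $\{|R_k|<1/16\}$ and $\{|R_k|>16N^2\}$ contributes at most $1/16$ to this integral. Hence the integral of $|R_k|$ over

$$C_k:=\{|U_k|<\sigma|R_k|,\ \ 1/16\le|R_k|\le16N^2\}$$

is at least $1/8$. By the Cauchy–Schwarz inequality, $\mu(C_k)\ge2^{-6}N^{-2}$.

On $C_k$ we have $|U_k|\le16N^2\sigma=a_k/32$, and so

$$|U_{k+1}|\ge \frac{a_k}{16}-\frac{a_k}{32}=\frac{a_{k+1}}{16}.$$

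Thus $Y_k\le1/2$ and $Y_{k+1}=1$ on $C_k$. On the complement we use the pointwise bound

$$Y_k-Y_{k+1}\le\frac{16}{a_k}\big(|U_k|-2|U_{k+1}|\big)_+\le\frac{16}{a_k}\big(|U_k|+|U_k+2a_kR_k|-2|U_{k+1}|\big).$$

The last bracket is nonnegative and has integral $\Delta(u_{k+1};a_kr_k)$. By (2.5) and (2.7),

$$\int(Y_{k+1}-Y_k)\,d\mu\ge2^{-7}N^{-2}-32\varepsilon-32\eta/a_k\ge2^{-8}N^{-2},$$

which is (2.8).

Since $0\le\int Y_k\,d\mu\le1$, inequality (2.8) cannot hold for all $k=0,\dots,\lfloor256N^2\rfloor$. So (2.7) fails for one of these $k$, which means

$$\eta>2^{-29}\alpha N^{-4}\qquad\text{or}\qquad\eta>2^{-16}N^{-2}\,2^{-256N^2}.$$

Either inequality implies the assertion. $\square$

For $d\ge2$ the penalty has two tasks. It must be nearly affine along perturbations which keep the level lines, and strictly convex along perturbations which bend them. One and the same oscillation $w$ can be of the first kind at one image and of the second kind at another. The next lemma shows that $Lw$ must then be large.

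**Lemma 2.3** *Let $v_0,v_1,w\in L^2(\Omega)$, $v_s:=(1-s)v_0+sv_1$ and $\lambda>0$. Then*

$$\int_0^{1/2}\Delta(v_s;\lambda w)\,ds\le8\lambda^2\|Lw\|_{L^1}+\lambda\,\Delta(v_1;w).$$

**Proof:** Since $A$ is affine, by (2.4) it suffices to prove for real $U,V,W$ that

$$S:=\int_0^{1/2}2\big(\lambda|W|-|(1-s)U+sV|\big)_+ds\le8\lambda^2|W|+2\lambda(|W|-|V|)_+ .$$

If $|V|\le|W|/2$, then $S\le\lambda|W|\le2\lambda(|W|-|V|)$. Otherwise substitute $\tau=s/(1-s)$. We have $ds\le d\tau$ and $|(1-s)U+sV|\ge\frac12|U+\tau V|$, whence

$$S\le\int_{\mathbb R}\big(2\lambda|W|-|U+\tau V|\big)_+d\tau=\frac{4\lambda^2W^2}{|V|}\le8\lambda^2|W|.\qquad\square$$

**Theorem 2.4 (Second order barrier for images)** *There are absolute constants $\Lambda_0\ge4$ and $c>0$ such that the following holds for $d\ge2$ and $\Lambda\ge\Lambda_0$. Suppose that $\|Lw\|_{L^1}\le N\|w\|_{L^\infty}$ for all bounded $w$, as is the case if $\|L\|\le N$. Then*

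$$e(L,\beta,\alpha)\ge c\min\{\alpha,N^{-2}\}, \tag{2.9}$$

$$\sup_{(u,p)\in\mathcal P_\Lambda}|J_{\beta L}(u)-J(u)|\ge cN^{-2}. \tag{2.10}$$

**Proof:** Let $\rho:=((x_1-\frac12)^2+(x_2-\frac12)^2)^{1/2}$ and $\nu:=\nabla\rho$. Fix a nonzero $\varphi\in C_0^\infty(\frac18,\frac14)$ with $0\le\varphi\le\frac14$. For $0<t\le\frac14$ define

$$v_0:=\max\{-\tfrac14,\min\{x_2-\tfrac12,\tfrac14\}\},\qquad v_1:=\int_0^\rho\varphi(r)\,dr,\qquad w:=\int_0^\rho\varphi(r)\cos(r/t)\,dr .$$

Integration by parts shows $\|w\|_{L^\infty}\le C_1t$ with an absolute constant $C_1$.

We first exhibit dual fields. The gradients of $v_1$ and $v_1\pm w$ are nonnegative multiples of $\nu$. These three functions therefore share the dual field $\zeta(\rho)\nu$, where $\zeta\in C_0^\infty(0,\frac12)$ is fixed with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac18,\frac14]$.

Next let $0\le s\le\frac12$ and $|\lambda|\le2t$. With $e_2$ the second coordinate vector, put

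$$y:=(1-s)e_2+\varphi(\rho)\big(s+\lambda\cos(\rho/t)\big)\nu .$$

Then $\frac14\le|y|\le\frac54$. Since $|\lambda|/t\le2$, the Lipschitz constant of $y$ is bounded independently of $s,\lambda,t$. The gradient of $v_s+\lambda w$ equals $y$ in the strip $|x_2-\frac12|<\frac14$ and vanishes outside it. Hence $\theta(x_2)y/|y|$ is a dual field for $v_s+\lambda w$. Its normal component vanishes on $\partial\Omega$: it has only two nonzero components, it is parallel to $e_2$ for $x_1\in\{0,1\}$, and it is zero for $x_2\in\{0,1\}$.

All these functions have supremum norm and total variation at most $1$. So all these pairs lie in $\mathcal P_{\Lambda_0}$ for an absolute constant $\Lambda_0\ge4$.

For fixed $s$ let $j(\lambda):=J(v_s+\lambda w)$. Then

$$j'(\lambda)=\int_\Omega\frac{y}{|y|}\cdot\nabla w=\langle\xi,w\rangle,$$

where $\xi$ belongs to the dual field just constructed, and

$$j''(\lambda)=\int_\Omega\frac{|y|^2|\nabla w|^2-(y\cdot\nabla w)^2}{|y|^3}=\int_\Omega\frac{(1-s)^2\,\nu_1^2\,\varphi(\rho)^2\cos^2(\rho/t)}{|y|^3}.$$

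By the Riemann–Lebesgue lemma, $\int_\Omega\nu_1^2\varphi^2\cos^2(\rho/t)$ has a positive limit as $t\to0$. Thus there are absolute constants $c_0>0$ and $t_0\in(0,\frac14]$ such that $j''\ge c_0$ on $[-2t,2t]$ whenever $t\le t_0$.

To prove (2.9), let $\eta=e(L,\beta,\alpha)$ and $\varepsilon=\sqrt{2\eta/\alpha}$. To prove (2.10), let $\eta$ be the supremum in (2.10) and $\varepsilon=0$. We claim that in both cases

$$\Delta(v_1;w)\le2C_1\varepsilon t+4\eta,\qquad\Delta(v_s;2tw)\ge2c_0t^2-2C_1\varepsilon t^2-4\eta. \tag{2.11}$$

In the second case this holds because the corresponding second differences of $J$ are $0$ and at least $4c_0t^2$. In the first case the left inequality follows from (2.3). For the right one, (2.1) gives

$$J_{\beta L}(v_s\pm2tw)-J_{\beta L}(v_s\pm tw)\ge\pm t\,j'(\pm t)-C_1\varepsilon t^2-\eta .$$

Add these two inequalities, and use $\Delta(v_s;tw)\ge0$ and $j'(t)-j'(-t)\ge2c_0t$.

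Now insert (2.11) and $\|Lw\|_{L^1}\le C_1Nt$ into Lemma 2.3 with $\lambda=2t$. Since $t\le\frac14$, the result is

$$c_0t^2\le32C_1Nt^3+5C_1\varepsilon t^2+4\eta .$$

Choose $t=c_1/N$ with $c_1:=\min\{t_0,c_0/(64C_1)\}$. Then

$$\frac{c_0}2\le5C_1\varepsilon+\frac{4}{c_1^2}\,\eta N^2 .$$

So $\varepsilon$ or $\eta N^2$ exceeds a positive absolute constant. This proves (2.9) and (2.10). $\square$

Estimate (2.10) limits the uniform rate in the first condition of (1.3). The compact operators considered in [9] fall well short of the bounds for the energy error.

**Example 2.5** *We use (2.2) and the fact that $\xi_L=L^*q$ for some $q$ with $|q|\le1$.*

*Compact operators. These include Groetsch's operator $\nabla(I-\gamma\Delta)^{-1}$, with $\Delta$ the Laplacian, and the mean value difference scheme of [9]. Take $u=0$ and $p=\Lambda(n\pi)^{-1}\sin(n\pi x_1)e_1$. As $n\to\infty$ we have $|\langle\xi_L,\xi\rangle|\le\|L\xi\|\to0$, while $\|\xi\|^2=\Lambda^2/2$. Hence $e(L,\beta,\alpha)\ge\alpha\Lambda^2/4$.*

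*A single edge. Let $d=1$, $u=\chi_{(1/3,1)}$ and $p=\min\{3x,\frac32(1-x)\}$. For the mean value scheme with $h=2^{-n}$, the function $\xi_L$ is constant on the cell containing $1/3$, where $\xi$ jumps by $9/2$. So $\|\xi_L-\xi\|^2\ge9h/2$, and the energy error for this one signal is at least $9\alpha h/4$.*

## 3 A Multiscale Operator Attaining the Bounds

The operator will combine mollified gradients at many scales, with small weights on the fine scales. A dual field has to be split among these scales without exceeding the weights, even where $|p|=1$. We achieve this by truncating $p$ at increasing heights. Let $\Pi_s$ denote the projection onto the closed ball of radius $s$ about the origin.

**Lemma 3.1** *Let $b,s>0$, and let $y,y'\in\mathbb R^d$ satisfy $|y-y'|\le\delta\le\min\{b,s\}$. Then*

$$|\Pi_{s+b}\,y-\Pi_s\,y'|\le\sqrt{b^2+\delta^2}.$$

*If $d=1$, the right hand side can be replaced by $b$.*

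**Proof:** If $|y'|\le s$, neither projection moves its argument, and the left hand side is at most $\delta\le b$.

Let $|y'|>s$. Then $y\ne0$, and $r:=\min\{|y|,s+b\}$ satisfies $|r-s|\le b$. With $n=y/|y|$ and $n'=y'/|y'|$,

$$|rn-sn'|^2=(r-s)^2+rs|n-n'|^2\le b^2+|y||y'||n-n'|^2\le b^2+|y-y'|^2 .$$

If $d=1$, then $n=n'$, because $|y-y'|<|y'|$. $\square$

We extend functions on $\Omega$ by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$. A field $p\in\mathcal V_\Lambda$ is extended so that $p_j$ is odd in $x_j$ and even in the other variables. The boundary condition makes the extension continuous, so its Lipschitz constant is still at most $\Lambda$. The integrands below are invariant under the reflections, and their integrals over $\Omega$ equal their means over the torus.

Let $h>0$ be such that $\delta:=\sqrt d\,\Lambda h<\frac14$, and put $h_k:=2^{-k}h$ and $\delta_k:=2^{-k}\delta$. Let $P_k$ be convolution with $\prod_jh_k^{-1}(1-|x_j|/h_k)_+$. Then

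$$\|\nabla P_kv\|_{L^1}\le J(v),\qquad\|v-P_kv\|_{L^1}\le\sqrt d\,h_kJ(v),\qquad\|\nabla P_k\|\le2\sqrt d/h_k. \tag{3.1}$$

The two-scale relation for hat functions reads $P_{k-1}=Q_kP_k$. Here $Q_k$ is the symmetric average of the translations by $h_k\{-1,0,1\}^d$, with weights $\frac14,\frac12,\frac14$ in each variable.

Choose $K$ and weights $b_0,\dots,b_K$ with

$$\sum_{k=0}^Kb_k=1,\qquad b_0\ge\tfrac12,\qquad b_k\ge\delta_k\quad(1\le k\le K). \tag{3.2}$$

Put $c_0:=b_0$. For $k\ge1$ put $c_k:=b_k$ if $d=1$, and $c_k:=(b_k^2+\delta_k^2)^{1/2}$ if $d\ge2$. Define

$$T_kv:=c_k\nabla P_kv\quad(0\le k\le K),\qquad T_{K+1}v:=d\Lambda\,(v-P_Kv)\,e_1 .$$

**Lemma 3.2** *For all $v\in L^2(\Omega)$ and $p\in\mathcal V_\Lambda$,*

$$\langle\xi,v\rangle\le\sum_{k=0}^{K+1}\|T_kv\|_{L^1}\le\Big(1+\sum_{k=1}^K(c_k-b_k)+d\,\delta_K\Big)J(v).$$

**Proof:** The second inequality follows from (3.1). For the first, let $s_k:=b_0+\dots+b_k$ and $p^k:=\Pi_{s_k}p$, so that $p^K=p$. By the two-scale relation and the symmetry of $Q_k$, we have the telescoping identity

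$$\langle\xi,P_Kv\rangle=\langle p^K,\nabla P_Kv\rangle=\langle p^0,\nabla P_0v\rangle+\sum_{k=1}^K\langle p^k-Q_kp^{k-1},\nabla P_kv\rangle .$$

Clearly $|p^0|\le c_0$. The vector $(p^k-Q_kp^{k-1})(x)$ is a convex combination of vectors

$$\Pi_{s_k}p(x)-\Pi_{s_{k-1}}p(x'),\qquad|x-x'|\le\sqrt d\,h_k .$$

For such points $|p(x)-p(x')|\le\delta_k\le\min\{b_k,s_{k-1}\}$, so Lemma 3.1 gives $|p^k-Q_kp^{k-1}|\le c_k$. Finally $|\xi|\le d\Lambda$, and therefore $\langle\xi,v-P_Kv\rangle\le\|T_{K+1}v\|_{L^1}$. $\square$

It remains to assemble the $T_k$ into one operator with values in $(L^2(\Omega))^d$. Let $\mu_0,\dots,\mu_{K+1}$ be positive numbers with sum $1$. Cut $\Omega$ into $n$ equal slabs perpendicular to $e_1$, and cut each slab into parts of relative widths $\mu_k$. Let $S_k$ compress every slab affinely in $x_1$ onto its $k$-th part. The sets $S_k(\Omega)$ partition $\Omega$ up to a null set, and we define

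$$(Lv)(S_kx):=\mu_k^{-1}(T_kv)(x). \tag{3.3}$$

A change of variables gives

$$\|Lv\|_{L^1}=\sum_k\|T_kv\|_{L^1},\qquad\|Lv\|^2=\sum_k\mu_k^{-1}\|T_kv\|^2,\qquad L^*\psi=\sum_kT_k^*(\psi\circ S_k). \tag{3.4}$$

**Theorem 3.3 (Attainment of the bounds)** *Let $\Lambda>0$ and $N>32d\Lambda$, and put*

$$\eta_N:=2^{-N^2/(48\Lambda^2)}\quad(d=1),\qquad\eta_N:=128\,d^3\Lambda^2N^{-2}\quad(d\ge2).$$

*There is an operator $L=L_N$ of the form (3.3), independent of $\alpha$ and $\beta$, with $\|L\|\le N$ and the following property. Whenever $u$ has a dual field $p\in\mathcal V_\Lambda$ and $z=u+\alpha\xi$,*

$$F(u)\le f(u_L)\le f(u)\le F(u)+\alpha\big(\eta_NJ(u)+\beta\big). \tag{3.5}$$

*In particular $e(L,\beta,\alpha)\le\eta_N+\beta$. As $N\to\infty$, the family $L_N$ satisfies (1.3) for every $u_*\in BV(\Omega)\cap L^2(\Omega)$.*

**Proof:** We first choose the parameters so that $\|L\|\le N$ and

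$$\langle\xi,v\rangle\le\|Lv\|_{L^1}\le(1+\eta_N)J(v)\qquad\text{for all }v\in L^2(\Omega),\ p\in\mathcal V_\Lambda. \tag{3.6}$$

*The case $d=1$.* Let $h=4/N$ and $K+1=\lfloor N^2/(48\Lambda^2)\rfloor$. Put $b_k=\delta_k$ for $k\ge1$ and $b_0=1-\sum_{k\ge1}b_k$. Then (3.2) holds. The factor in Lemma 3.2 is $1+\delta_K\le1+2^{-K-2}\le1+\eta_N$, which gives (3.6).

For $1\le k\le K$ we have $T_k=\Lambda h_k\nabla P_k$. At frequency $\omega$, its Fourier multiplier has squared modulus

$$4\Lambda^2\,\frac{\sin^4\omega_k}{\omega_k^2}\le4\Lambda^2\min\{\omega_k^2,\omega_k^{-2}\},\qquad\omega_k:=h_k\omega/2 .$$

The sum over $k$ is bounded by two geometric series and is less than $11\Lambda^2$. Moreover $\|T_{K+1}\|\le\Lambda$ and $\|T_0\|\le N/2$. Take $\mu_0=\frac12$ and $\mu_k=1/(2K+2)$ for $k\ge1$. By (3.4),

$$\|L\|^2\le N^2/2+24(K+1)\Lambda^2\le N^2 .$$

*The case $d\ge2$.* Let $h=8\sqrt d/N$, so that $\delta=8d\Lambda/N<\frac14$. Choose $K$ with $2^{-K}\le\delta<2^{1-K}$; then $K\ge3$. Put $b_k=3^{-k}$ for $k\ge1$ and $b_0=1-\sum_{k\ge1}b_k$. Since $\delta_k/b_k\le2(3/4)^K<1$, condition (3.2) holds. Furthermore

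$$\sum_{k=1}^K(c_k-b_k)+d\,\delta_K\le\sum_{k=1}^K\frac{\delta_k^2}{2b_k}+d\,\delta^2\le\Big(\frac32+d\Big)\delta^2\le\eta_N,$$

which gives (3.6). Take $\mu_k$ proportional to $\|T_k\|$. By (3.4), (3.1) and $c_k\le\sqrt2\,b_k$,

$$\|L\|\le\sum_k\|T_k\|\le\frac{2\sqrt d}{h}\big(1+2\sqrt2\big)+\frac{\sqrt d\,\delta}{h}\le\frac{8\sqrt d}{h}=N .$$

*The estimate (3.5).* By (3.6), $f(v)\ge\frac12\|v-z\|^2+\alpha\langle\xi,v\rangle$ for all $v$. The right hand side is smallest at $v=z-\alpha\xi=u$, where it equals $F(u)$. This proves the first inequality in (3.5). The second is trivial, and the third follows from $J_{\beta L}(u)\le\|Lu\|_{L^1}+\beta$ and (3.6).

*The conditions (1.3).* Choose the number of slabs so that $n\ge N\sum_k\|T_k\|$, and let $\psi\in C_0^\infty(\Omega;\mathbb R^d)$. Since $|S_kx-x|\le1/n$, (3.4) gives, in $L^2$,

$$L^*\psi=-\sum_{k=0}^Kc_kP_k(\nabla\cdot\psi)+d\Lambda(\psi_1-P_K\psi_1)+O(1/N).$$

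As $h\to0$ and $1\le\sum_kc_k\le1+\eta_N$, this converges to $-\nabla\cdot\psi$. For $|\psi|\le1$ we have $\|Lu_*\|_{L^1}\ge\langle u_*,L^*\psi\rangle$, and hence $\liminf\|Lu_*\|_{L^1}\ge J(u_*)$. The matching upper bound is contained in (3.6). $\square$

Theorems 2.2, 2.4 and 3.3 together prove the Main Theorem.

**Example 3.4** *Suppose that the Lipschitz bound on $p$ is weakened to $|\nabla\cdot p|\le d\Lambda$, which holds for any bounded data if $\Lambda$ is large enough. With $K=0$ and $b_0=1$, the proof of Lemma 3.2 does not use the Lipschitz bound. It yields (3.5) with $\eta_N$ replaced by $d\,\delta=O(1/N)$. The lower bounds of Section 2 remain valid for this larger class.*

## 4 Consequences for the Minimizers and the Fixed Point Iteration

We now consider the error in the minimizer alone,

$$\tilde e(L,\beta,\alpha):=\sup_{(u,p)\in\mathcal P_\Lambda}\|u_L-u\|,\qquad\tilde E(N):=\inf_{\|L\|\le N,\ \beta\ge0}\tilde e(L,\beta,\alpha).$$

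**Theorem 4.1 (Error of the minimizers)** *Let $\Lambda\ge\Lambda_0$ and let $N$ be large. The constants below depend on $\Lambda$ and $d$, and in parts 1 and 2 also on $\alpha$.*

1. *If $d=1$, then $e^{-CN^2}\le\tilde E(N)\le e^{-cN^2}$.*
2. *If $d\ge2$, then $cN^{-3}\le\tilde E(N)\le CN^{-1}$.*
3. *Let $d\ge2$. The estimate*
$$\tilde e(L,\beta,\alpha)^2\le\omega\alpha\qquad\text{for all }\alpha\in(0,1] \tag{4.1}$$
*holds with $\omega=2\eta_N$ for $L=L_N$ and $\beta=0$. If it holds for any fixed pair $(L,\beta)$ with $\|L\|\le N$, then $\omega\ge c/(N^2\log N)$.*

**Proof:** By (2.2), $\tilde e^{\,2}\le2\alpha e$. All upper bounds therefore follow from Theorem 3.3.

For the lower bounds, fix $(u,p)\in\mathcal P_\Lambda$ and put

$$G(w):=\langle\xi,w\rangle-J_{\beta L}(u+w)+J_{\beta L}(u).$$

Then $|G(w)|\le M\|w\|$ with $M:=N+d\Lambda$. The quotient in (1.4) equals

$$q(\alpha):=\max_w\Big\{G(w)-\frac{\|w\|^2}{2\alpha}\Big\},$$

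and the maximum is attained at $w_\alpha=u_L-u$. In particular $q(\alpha)\le M\|w_\alpha\|$, so $e\le M\tilde e$. Parts 1 and 2 now follow from Theorems 2.2 and 2.4.

Assume (4.1). Using $w_\alpha$ as a competitor for $q(\alpha/2)$, we find

$$q(\alpha/2)\ge q(\alpha)-\frac{\|w_\alpha\|^2}{2\alpha}\ge q(\alpha)-\frac\omega2 .$$

Also $q(\alpha)\le\alpha M^2/2$. Halving $\alpha$ a total of $n$ times and taking the supremum over $\mathcal P_\Lambda$, we obtain from (2.9)

$$cN^{-2}\le e(L,\beta,1)\le\frac{n\omega}2+2^{-n-1}M^2 .$$

For $n=\lceil5\log_2N\rceil$ the last term is $O(N^{-3})$, and part 3 follows. $\square$

For $\beta>0$, the iteration of Vogel and Oman [16], in the form studied in [9], is

$$u^{n+1}=H(u^n)^{-1}z,\qquad H(v):=I+\alpha L^*\big(|Lv|^2+\beta^2\big)^{-1/2}L .$$

The spectra of all the operators $H(v)$ lie in $[1,\kappa]$, where

$$\kappa:=1+\alpha\|L\|^2/\beta=\|H(0)\| .$$

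This number controls both the linear solves and the outer iteration, by a known majorization argument (cf. [8]). Concavity of the square root gives

$$f(v+w)\le f(v)+\langle f'(v),w\rangle+\tfrac12\langle H(v)w,w\rangle .$$

Since $u^{n+1}-u^n=-H(u^n)^{-1}f'(u^n)$, each step lowers $f$ by at least $\|f'(u^n)\|^2/(2\kappa)$. Strong convexity then yields

$$f(u^{n+1})-f(u_L)\le(1-1/\kappa)\big(f(u^n)-f(u_L)\big). \tag{4.2}$$

**Theorem 4.2 (Accuracy versus conditioning)** *Fix $\alpha>0$ and $\Lambda\ge\Lambda_0$. Let $\kappa(\eta)$ be the infimum of $\kappa$ over all bounded $L$ and all $\beta>0$ such that $e(L,\beta,\alpha)\le\eta$ and $|f(u_L)-F(u)|\le\alpha\eta$ on $\mathcal P_\Lambda$. Then, as $\eta\to0$,*

$$\kappa(\eta)=\Theta\big(\eta^{-1}\log(1/\eta)\big)\quad(d=1),\qquad\quad\kappa(\eta)=\Theta(\eta^{-2})\quad(d\ge2).$$

**Proof:** For $(u,p)=(0,0)$ we have $f(u_L)-F(u)=\alpha\beta$, so $\beta\le\eta$. Apply Theorems 2.2 and 2.4 with $N=\max\{1,\|L\|\}$. For small $\eta$ they give $\|L\|^2\ge c\log(1/\eta)$ if $d=1$, and $\|L\|^2\ge c/\eta$ if $d\ge2$. This proves the lower bounds.

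For the upper bounds, take $\beta=\eta/2$ and the operator of Theorem 3.3 with $\eta_N=\eta/2$. Both requirements follow from (3.5). $\square$

For fixed $\alpha$, Theorem 4.2 identifies the choice of operator and smoothing parameter which optimizes, up to constants, the guarantee (4.2) at a prescribed accuracy. It is a statement about $\kappa$, and it does not bound the actual number of iterations from below.

Two questions remain open for $d\ge2$:

- What is the exact order of $\tilde E(N)$ for fixed $\alpha$?
- Can the energy error $N^{-2}$ be attained for all bounded data, without a Lipschitz dual field?
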